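# Truth Discovery with Shared Random Biases: The Exact Rate of Randomized EM on Many Entities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The randomized EM algorithm of Xiao et al. estimates the truths of $N$ entities from $S$ biased sources. Every iteration simulates one pool of bias vectors and matches all sources against it. We ask what it costs to share this pool, and we determine the exact exponent of the mean squared error, uniformly over iterations, as $N$ and $S$ grow together. When $N\gg\log S$, the error per entity is $S^{-\gamma+o(1)}$ with $\gamma=(15\sigma^2+5C^2)/(15\sigma^2+7C^2)$, even if the noise variance $\sigma^2$ and the bias range $C$ are known. Every iterate is therefore polynomially worse than the average from which the algorithm starts. A pool of size $S^{1/\gamma}\le S^{7/5}$ is necessary and sufficient, at the level of exponents, to repair the loss. When $\log S$ is proportional to $N$, we give a variational formula for the exponent and prove a phase transition. For small and for large biases, the transition occurs exactly at the mutual information between a bias and a claim.

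**CCS Concepts:** Information systems → Data mining

**Keywords:** Truth Discovery; Monte Carlo EM; Hubness; Phase Transition

## 1. INTRODUCTION

Sources that report on the same entities rarely agree, and *truth discovery* seeks the correct values behind their claims. The baseline is averaging, whose mean squared error per entity has order $1/S$ however many entities there are.

Xiao et al. [19] proposed the randomized Gaussian mixture model (RGMM), in which each source has a uniformly distributed bias. Their algorithm starts from the average and repeats two steps:

(i) Simulate a fresh pool of $S$ bias vectors.

(ii) Correct each source by the simulated biases that fit it best, and average the corrected claims.

They state an error bound of order $S^{-1/2}$, with a constant that depends on a covering number of the parameter space. However, most of their experiments have more entities than sources. This raises a question about the pool itself. *With many entities, do the sources use the shared pool evenly enough for the simulation noise to average out?*

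We show that they do not. Simulated vectors of unusually small norm fit many sources at once, and their coordinates pass into the estimate. We prove that the resulting error is, up to subpolynomial factors, the probability that two sources select the same vector. We then compute the exponent of this *collision probability* for pools of subexponential and exponential size.

Section 2 discusses related work, and Section 3 sets up the model and algorithm. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. RELATED WORK

The analysis in [19] follows the population-to-sample method of Balakrishnan, Wainwright and Yu [1]. We use that decomposition too, with a third term for simulation noise.

The algorithm is a Monte Carlo EM method [17] with draws shared across observations. The closest statistical results concern simulated likelihood in fixed dimension. There, $K$ shared draws add variance of order $1/K$, so $K\asymp S$ preserves the parametric rate [14, 16]; see [6] for a recent account. In high dimension, Chatterjee and Diaconis [5] show that importance sampling from one target requires a sample size exponential in a Kullback–Leibler divergence. Neither scale gives the answer here: for $N\gg\log S$, the required pool is a power of $S$ larger than one.

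Our estimate of the normalizing constant of a single source (Lemma 1) is a uniform version of a known random energy calculation [10]. That calculation also appears for random codebooks [8] and, in work of Biroli and Mézard [2], for kernel density estimators. Zamir and Rose [21] study the tilted law of a selected codeword. Mutual information is the known threshold for soft covering [18, 20], which concerns the accuracy of the mixture density. We need the joint selections of two sources and their effect on an iteration that reuses the data.

The tendency of central points to be the nearest neighbors of many queries is called *hubness* [15]. In fixed dimension, the mass of the Voronoi cell at a given point has second moment of order $K^{-2}$ [11]. The exponent $(1-\rho)/(1+\rho)$, which appears in our subexponential case, is known for agreement of the maximizers of two $\rho$-correlated Gaussian vectors [7, 13]. To our knowledge, the rate of the EM iterates, the variational formula and its transition are new.

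## 3. METHODOLOGY

### 3.1 Problem Formulation

**Input.** Source $s\le S$ provides claims $X^s\in\mathbb R^N$. Their average is $\bar X$.

**Output.** Iteration $t$ returns an estimate $\mu^t$ of the truths $\mu\in\mathbb R^N$.

**Task.** Determine $e_t=N^{-1}\mathbb E\|\mu^t-\mu\|^2$, where the expectation covers both claims and simulation.

Table 1: Notations

| Notation | Definition |
|---|---|
| $N,S,K$ | numbers of entities, sources and simulated biases |
| $C,A$ | ranges of the true and simulated biases |
| $\nu$ | the uniform law on $[-A,A]$ |
| $p$ | density of one coordinate of $X^s-\mu$ |
| $v$ | its variance, $\sigma^2+C^2/3$ |

### 3.2 Randomized Gaussian Mixture Model

We use the source model in Eq. (1) of [19]:
$$X^s=\mu+\eta^s+\sigma Z^s,\qquad \eta^s\sim\mathrm{Uniform}(-C,C)^N,\qquad Z^s\sim\mathrm{Normal}(0,I_N).$$
All these vectors are independent. The sign of the bias is immaterial by symmetry. We write $X,X'$ for independent copies of $X^s-\mu$.

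### 3.3 The Randomized EM Algorithm

The weights use a Gaussian kernel, and we choose units in which its variance is one. For a pool $\xi^1,\dots,\xi^K$, let
$$\omega_k(x)=\frac{e^{-\|x-\xi^k\|^2/2}}{\sum_j e^{-\|x-\xi^j\|^2/2}}.$$

**Algorithm 1** (randomized EM)

1. Set $\mu^0=\bar X$.
2. For $t=0,1,\dots$, draw a fresh i.i.d. pool from $\nu^{\otimes N}$ and set
$$\mu^{t+1}=\frac1S\sum_{s=1}^S\sum_{k=1}^K\omega_k(X^s-\mu^t)(X^s-\xi^k).$$

The algorithm of [19] has $K=S$ and estimates $A$ and the kernel variance from the data. We hold these two parameters at arbitrary fixed values. The tuning is *matched* if $A=C$ and $\sigma=1$.

## 4. THEORETICAL ANALYSIS

We first find the collision exponent (Property 1). We then show that it governs every iterate (Property 2 and Corollary 1), and finally study where it reaches one (Property 3). Throughout, $A,C,\sigma>0$ are fixed and
$$N,S,K\to\infty,\qquad \frac{\log K}{N}\to R\in[0,\infty),\qquad \frac{\log K}{\log S}\to\alpha\in(0,\infty).\tag{1}$$

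***Collisions in the population***

**DEFINITION 1.** The collision probability of $x,x'\in\mathbb R^N$ is $\kappa(x,x')=\mathbb E\sum_k\omega_k(x)\omega_k(x')$, with the expectation over the pool.

For scalars $x,y$, define
$$h(x,y)=xy-\frac{y^2}{2},\qquad z_b(x)=\int e^{bh(x,y)}\nu(dy),\qquad r_b(x,y)=\frac{e^{bh(x,y)}}{z_b(x)},$$
$$\Lambda(b,u)=\log\int\Big(\int r_b(x,y)^u\,p(x)\,dx\Big)^2\nu(dy).$$
The exponent is
$$\gamma(0)=\frac{15v}{15v+2A^2},\qquad \gamma(R)=1-\frac1R\sup_{0<b\le1}\ \min_{0\le u\le1/b}\big\{\Lambda(b,u)-2(u-1)R\big\}\quad(R>0).\tag{2}$$

**PROPERTY 1.** *Under (1), $0<\gamma(R)\le1$ and $\mathbb E\kappa(X,X')=K^{-\gamma(R)+o(1)}$.*

PROOF. See §A. □

***Convergence of the sample iterates***

**PROPERTY 2.** *Under (1), uniformly over all $t\ge1$,*
$$e_t=S^{-\min\{1,\ \alpha\gamma(R)\}+o(1)}.$$

PROOF. See §B. □

Since $e_0=v/S$, the first step makes the estimate polynomially worse whenever $\alpha\gamma(R)<1$. Further steps do not undo the damage.

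**COROLLARY 1.** *In (i) and (ii), assume (1), $N/\log S\to\infty$ and $A=C$.*

*(i) If $K=S$, then uniformly over $t\ge1$,*
$$e_t=S^{-\frac{15\sigma^2+5C^2}{15\sigma^2+7C^2}+o(1)}.$$

*(ii) The rate $S^{-1+o(1)}$ holds if and only if $\alpha\ge1+2C^2/(15\sigma^2+5C^2)$. In particular, $K=\lceil S^{7/5}\rceil$ suffices for all $C,\sigma$, and no smaller power does.*

*(iii) If each source instead receives its own independent pool, then $e_t=O(\log^2K\,\log S/S)$, uniformly over $N\ge1$, $S,K\ge2$ and $t$.*

PROOF. See §C. □

Part (iii) shows that sharing causes the loss. Private pools have the same $O(SKN)$ cost per iteration.

***The phase transition***

Let $I=-\int p\log p-\frac12\log(2\pi e\sigma^2)$ be the mutual information between one coordinate of a bias and the corresponding claim.

**PROPERTY 3.** *(i) If $A\ne C$, or if the kernel variance exceeds $\sigma^2$, then $\gamma(R)<1$ for every $R$.*

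*(ii) For matched tuning there is a finite $R_c$ such that $\gamma(R)<1$ for $R<R_c$ and $\gamma(R)=1$ for $R\ge R_c$. There are absolute constants $c_0,C_0$ such that $I\le R_c\le I+c_0$ always, and*
$$R_c=I\qquad\text{whenever }C\le\sigma\text{ or }C\ge C_0\sigma.$$

PROOF. See §D. □

Thus the algorithm with $K=S$ needs exponentially many sources in $N$ to match the exponent of averaging. Any bound $e_t\le c_N/S$ valid for all $S$ must have $c_N$ exponential in $N$.

## 5. EXAMPLES

Table 2 evaluates (2) for $N\gg\log S$. These are limiting exponents, and we ran no simulations. The second row uses the model parameters of Scenario 1 in [19]. The last row also fixes $A$ at the range estimate reported there.

Table 2: Exponents for many entities

| Parameters | $\gamma(0)$ | RMSE with $K=S$ | Pool needed for RMSE $S^{-1/2}$ |
|---|---|---|---|
| $A=C=\sigma$ | $10/11$ | $S^{-0.455}$ | $S^{1.10}$ |
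| $A=C=2\sigma$ | $35/43$ | $S^{-0.407}$ | $S^{1.23}$ |
| $A=C$, $C/\sigma\to\infty$ | $5/7$ | $S^{-0.357}$ | $S^{1.40}$ |
| $A=6.35\sigma$, $C=2\sigma$ | $0.303$ | $S^{-0.151}$ | $S^{3.30}$ |

## 6. CONCLUSIONS

With many entities, collisions in the shared pool determine the error exponent of randomized EM. We computed this exponent and the pool size that restores the parametric rate. Our results concern mean squared error, up to subpolynomial factors, with fixed tuning. We have not proved $R_c=I$ in the remaining range $1<C/\sigma<C_0$, although (2) determines $R_c$ there too.

## 7. REFERENCES

[1] S. Balakrishnan, M. Wainwright, and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.*, 2017.

[2] G. Biroli and M. Mézard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.

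[4] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[5] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

[6] B.-E. Chérief-Abdellatif, R. Douc, A. Doucet, and H. Marival. On the asymptotics of importance weighted variational inference. arXiv:2501.08477, 2025.

[7] E. de Klerk, D. Pasechnik, and J. Warners. On approximate graph colouring and MAX-k-CUT algorithms based on the θ-function. *J. Comb. Optim.*, 2004.

[8] A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inf. Theory*, 2002.

[9] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

[10] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.

[11] L. Devroye, L. Györfi, G. Lugosi, and H. Walk. On the measure of Voronoi cells. arXiv:1512.04267, 2015.

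[12] H. Jacobson. The maximum variance of restricted unimodal distributions. *Ann. Math. Statist.*, 1969.

[13] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.

[14] L.-F. Lee. On efficiency of methods of simulated moments and maximum simulated likelihood estimation of discrete response models. *Econometric Theory*, 1992.

[15] M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 2010.

[16] Y. J. Sung and C. Geyer. Monte Carlo likelihood inference for missing data models. *Ann. Statist.*, 2007.

[17] G. Wei and M. Tanner. A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *JASA*, 1990.

[18] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

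[19] H. Xiao, J. Gao, Z. Wang, S. Wang, L. Su, and H. Liu. A truth discovery approach with theoretical guarantee. In *Proc. of KDD*, 2016.

[20] S. Yagli and P. Cuff. Exact exponent for soft covering. arXiv:1801.00714, 2018.

[21] R. Zamir and K. Rose. Natural type selection in adaptive lossy compression. *IEEE Trans. Inf. Theory*, 2001.

## APPENDIX

By translation we take $\mu=0$. Positive constants $c,c'$ may change between occurrences, and asymptotic statements hold sufficiently far along (1). The standard concentration inequalities we use are in [3].

Let $W(x)=2A|x|+A^2/2$. It bounds the oscillation of $h(x,\cdot)$ on $[-A,A]$, so $|\log r_b|\le W$ and $\Lambda$ is finite and smooth in $u$. We write $\mathrm{Var}_{b,x}$ for variance under $r_b(x,y)\nu(dy)$. For vectors, $h(x,y)=\sum_nh(x_n,y_n)$.

## A. PROOF OF PROPERTY 1

We first bound $\gamma$ from above. Put
$$q_b(y)=\int r_b(x,y)p(x)\,dx,\qquad d_b=\int q_b\log q_b\,d\nu\ge0,\qquad I_b=\iint r_b\log r_b\ p\,dx\,d\nu.$$
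The function $I_b$ is continuous and nondecreasing, with $I_0=0$. Apply Jensen's inequality under the law with density $r_b(x,y)r_b(x',y)/q_b(y)$ relative to $p\otimes p\otimes\nu$. This gives
$$\Lambda(b,u)\ge2(u-1)I_b+d_b.\tag{3}$$
For $R>0$, take the largest $b\le1$ with $I_b\le R$. Either $I_b=R$ or $b=1$, so $(u-1)(I_b-R)\ge0$ on $[0,1/b]$. Hence, for this $b$,
$$\gamma(R)\le1-d_b/R\le1.\tag{4}$$

Fix $B\ge4(A+1)^2$ so large that $\mathbb P(\|X\|^2>BN/4)\le K^{-3}$. Chernoff's bound allows this because $\log K=O(N)$. Call $x$ *regular* if $\|x\|^2\le BN$. Define
$$\ell=\sqrt{N\log K},\qquad b_0=\sqrt{\log K/N},\qquad \psi_x(b)=\sum_n\log z_b(x_n),$$
$$F(x)=\min_{0<b\le1}\frac{\log K+\psi_x(b)}b,\qquad \hat F(x)=\log\sum_ke^{h(x,\xi^k)}.$$
Let $\hat F_-$ be $\hat F$ with the term $k=1$ omitted. With $\chi(a)=\min(1,e^a)$ and $\xi\sim\nu^{\otimes N}$, set
$$H_\varepsilon(x,x')=K\,\mathbb E\big[\chi(h(x,\xi)-F(x)+\varepsilon\ell)\ \chi(h(x',\xi)-F(x')+\varepsilon\ell)\big]$$
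if $x,x'$ are regular, and $H_\varepsilon=0$ otherwise.

**LEMMA 1.** *Uniformly over regular $x$, the minimizer defining $F(x)$ satisfies $b(x)\asymp b_0$. For fixed $\varepsilon>0$,*
$$\mathbb P(\hat F(x)>F(x)+\varepsilon\ell)\le K^{-c\varepsilon},\qquad \mathbb P(\hat F_-(x)<F(x)-\varepsilon\ell)\le K^{-3}.$$

**LEMMA 2.** *For each $\varepsilon>0$ there is $\delta>0$ such that, for all regular $x,x'$ and $\|\theta\|\le\delta\sqrt N$,*
$$\tfrac18H_{-\varepsilon}(x,x')-K^{-2}\le\kappa(x-\theta,x'-\theta)\le H_\varepsilon(x,x')+3K^{-2}.$$

**LEMMA 3.** *For each $\zeta>0$ and every sufficiently small fixed $\varepsilon>0$,*
$$K^{-\gamma(R)-\zeta}\le\mathbb EH_{-\varepsilon}(X,X')\le\mathbb EH_\varepsilon(X,X')\le K^{-\gamma(R)+\zeta}.$$

Call $x,x'$ *$(a,M)$-separated* if at least $aN$ coordinates satisfy $|x_n|,|x_n'|\le M$ and $|x_n-x_n'|\ge1$.

**LEMMA 4.** *For fixed $a,M>0$, all regular $(a,M)$-separated pairs satisfy $\kappa(x,x')\le K^{-c}$.*

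Lemmas 2 and 3, together with $\gamma\le1$, give $\mathbb E\kappa(X,X')=K^{-\gamma+o(1)}$. By Hoeffding's inequality, there is $a_0>0$ such that $X,X'$ are $(2a_0,1)$-separated except with probability $e^{-cN}\le K^{-c'}$. Lemma 4 then gives $\gamma>0$. □

### A.1 Proof of Lemma 1

We have $\psi_x''(b)=\sum_n\mathrm{Var}_{b,x_n}h$. Each term is at most $W(x_n)^2$. At least half the coordinates satisfy $|x_n|\le\sqrt{2B}$, and their terms are bounded below by compactness. Thus $\psi_x''\asymp N$ on $[0,1]$, and
$$D(b):=b\psi_x'(b)-\psi_x(b)=\int_0^b\beta\,\psi_x''(\beta)\,d\beta\asymp Nb^2.$$
The function minimized in $F$ has derivative $(D(b)-\log K)/b^2$. Hence $b(x)$ is the largest $b\le1$ with $D(b)\le\log K$. Since $b_0$ is bounded, $b(x)\asymp b_0$.

For $b=b(x)$ we have $e^{b\hat F}\le\sum_ke^{bh(x,\xi^k)}$, whose mean is $e^{bF}$. Markov's inequality gives the upper tail.

For the lower tail, put $\tau=(\log K)^{2/3}$ and take the largest $b\le1$ with $D(b)\le\log K-\tau$. Again $b\asymp b_0$. Under the law of $\xi$ tilted by $e^{bh(x,\xi)}$, the event $|h(x,\xi)-\psi_x'(b)|\le c\sqrt N$ has probability at least $3/4$, by Chebyshev's inequality. Its untilted probability $q$ therefore satisfies
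$$(K-1)q\ge\exp\{\log K-D(b)-O(\sqrt{\log K})\}\ge e^{\tau/2}.$$
At least $(K-1)q/2$ of $\xi^2,\dots,\xi^K$ lie in this event, except with probability $\exp(-e^{\tau/2}/8)\le K^{-3}$. In that case
$$\begin{aligned}\hat F_-&\ge\log K-D(b)+\psi_x'(b)-O(\sqrt N)\\&=\frac{\log K+\psi_x(b)}b-\Big(\frac1b-1\Big)(\log K-D(b))-O(\sqrt N).\end{aligned}$$
The first term is at least $F(x)$. The second is at most $\tau/b=o(\ell)$, and $\sqrt N=o(\ell)$. □

### A.2 Proof of Lemma 2

The definition of $\omega_1$ gives
$$\tfrac12\chi(h(x,\xi^1)-\hat F_-(x))\le\omega_1(x)\le\chi(h(x,\xi^1)-\hat F_-(x)).$$
For small $\delta$, Hoeffding's inequality gives $\max_k|\langle\theta,\xi^k\rangle|\le\varepsilon\ell/4$ except with probability $K^{-3}$. On this event, replacing $x$ by $x-\theta$ changes the argument of $\chi$ by at most $\varepsilon\ell/2$.

By symmetry, $\kappa(x,x')=K\,\mathbb E\,\omega_1(x)\omega_1(x')$. For the upper bound, use $\hat F_-\ge F-\varepsilon\ell/2$ at both $x$ and $x'$, which fails with probability at most $2K^{-3}$. For the lower bound, use $\hat F_-\le F+\varepsilon\ell/2$ at both points. This event is independent of $\xi^1$ and has probability at least $1/2$. □

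### A.3 Proof of Lemma 3

*Case $R>0$.* We have $e^{-2|\varepsilon|\ell}H_0\le H_\varepsilon\le e^{2|\varepsilon|\ell}H_0$ and $\ell=O(\log K)$, so it suffices to treat $H_0$. Put
$$L_b(x,\xi)=\sum_n\log r_b(x_n,\xi_n),\qquad \chi_b=\chi\Big(\frac{L_b-\log K}b\Big),\qquad J_b=\mathbb E\,\chi_b(X,\xi)\chi_b(X',\xi).$$
Then $\chi(h-F)=\max_b\chi_b$. We claim that for fixed $b$,
$$N^{-1}\log J_b\to j(b):=\min_{0\le u\le1/b}\{\Lambda(b,u)-2uR\}.\tag{5}$$

The upper bound follows from $\chi(a/b)\le e^{ua}$ for $0\le u\le1/b$.

For the lower bound, take a minimizing $u$ and tilt each triple $(X_n,X_n',\xi_n)$ by $r_b(X_n,\xi_n)^ur_b(X_n',\xi_n)^u$. Under this law, both copies of $(L_b-\log K)/N$ converge in probability to $a=\frac12\partial_u\Lambda(b,u)-R$. Optimality leaves three possibilities: $a=0$; or $u=0$ and $a\ge0$; or $u=1/b$ and $a\le0$. In each, $\min(0,a/b)=ua$. Changing measure back gives
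$$J_b\ge\exp\{N[j(b)+2\min(0,a/b)-2ua-o(1)]\},$$
which proves (5).

By (2) and (4), $\sup_bj(b)=-R(1+\gamma)\ge-2R$. The lower bound of the lemma now follows from $\mathbb EH_0\ge K(J_b-2K^{-3})$.

For regular $x$, the minimizer $b(x)$ lies in a fixed interval $[c,1]$. On this interval $(\log K+\psi_x(b))/b$ is $O(N)$-Lipschitz. For a fixed grid $\mathcal B$ of mesh $\iota$, we therefore have $\chi(h-F)\le e^{O(\iota N)}\sum_{b\in\mathcal B}\chi_b$. Since $J_b=\mathbb E_\xi(\mathbb E_X\chi_b)^2$, Cauchy–Schwarz yields
$$\mathbb EH_0\le Ke^{O(\iota N)}|\mathcal B|^2\max_{b\in\mathcal B}J_b.$$
Apply (5) and let $\iota\downarrow0$.

*Case $R=0$.* The variables $h(X_1,\xi_1)$ and $h(X_1',\xi_1)$ have mean $-A^2/6$. Their variance and correlation are
$$V=\frac{vA^2}3+\frac{A^4}{45},\qquad \rho=\frac{A^4/45}V=\frac{A^2}{15v+A^2}.$$
Also $\psi_x'(0)=-NA^2/6$ for every $x$, and $\mathbb E\,\mathrm{Var}_{0,X_1}h=V$.

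Consider the supremum and infimum of $\mathrm{Var}_{b,X_1}h$ over $b\le\bar b$. Both are bounded by the subexponential variable $W(X_1)^2$, and their means tend to $V$ as $\bar b\downarrow0$. By Chernoff's bound, for small $\bar b$ the ratio $\psi_X''/N$ stays within any prescribed distance of $V$ on $[0,\bar b]$, except with probability $e^{-cN}\le K^{-3}$. For regular $X$ we have $b(X)\to0$. Minimizing $\log K/b+bNV/2$ then shows that
$$|F(X)+NA^2/6-\sqrt{2V}\,\ell|\le\varepsilon\ell$$
except with probability $2K^{-3}$.

Let $P(y)$ be the probability that $h(X,\xi)$ and $h(X',\xi)$ both exceed $-NA^2/6+y\ell$. Since $\ell/\log K\to\infty$, we have $\mathbf 1\{a\ge0\}\le\chi(a)\le\mathbf 1\{a>-\varepsilon\ell\}+K^{-3}$. Therefore
$$KP(\sqrt{2V}+3\varepsilon)-O(K^{-2})\le\mathbb EH_{\pm\varepsilon}\le KP(\sqrt{2V}-3\varepsilon)+O(K^{-2}).$$

We use the moderate deviation principle [9, Theorem 3.7.1]. Take a sum of $N$ centered i.i.d. vectors with exponential moments and invertible covariance $\Sigma$. When $1\ll\log K\ll N$, this sum divided by $\ell$ satisfies a large deviation principle with speed $\log K$ and rate $\frac12z^\top\Sigma^{-1}z$. Here it gives $P(y)=K^{-y^2/(V(1+\rho))+o(1)}$ for $y>0$. The lemma follows because
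$$\frac2{1+\rho}-1=\frac{1-\rho}{1+\rho}=\gamma(0).\qquad\square$$

### A.4 Proof of Lemma 4

The midpoint $y=(x+x')/2$ is regular. Since $h$ is affine in its first argument,
$$\sum_k\omega_k(x)\omega_k(x')\le\min\{1,\ e^{2\hat F(y)-\hat F(x)-\hat F(x')}\}.$$
By Lemma 1, it suffices to prove $F(x)+F(x')-2F(y)\ge c\ell$.

Let $b=b(x)$ and $b'=b(x')$. Let $\bar b$ be their harmonic mean and put $\tau=\bar b/(2b)$. Then
$$\tau(bx_n,b)+(1-\tau)(b'x_n',b')=(\bar by_n,\bar b),$$
and $\tau(1-\tau)\ge c$ by Lemma 1. The function $\Pi(g,b)=\log\int e^{gw-bw^2/2}\nu(dw)$ is convex, and it is strongly convex on $[-M,M]\times[0,1]$. On a separated coordinate,
$$b\le b|x_n-x_n'|\le|bx_n-b'x_n'|+M|b-b'|,$$
so the two arguments of $\Pi$ are at distance at least $cb_0$. Using $\bar b$ as a trial value in $F(y)$ gives
$$\frac{\bar b}2\big[F(x)+F(x')-2F(y)\big]\ge\sum_n\big[\tau\Pi(bx_n,b)+(1-\tau)\Pi(b'x_n',b')-\Pi(\bar by_n,\bar b)\big]\ge cNb_0^2.$$
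Finally, $\bar b\asymp b_0$ and $Nb_0=\ell$. □

## B. PROOF OF PROPERTY 2

Let $\hat m(x)=\sum_k\omega_k(x)\xi^k$ and $\bar m(x)=\mathbb E\hat m(x)$. Put $\Theta=\{\theta:\|\theta\|\le(A+1)\sqrt N\}$ and
$$\Phi(\theta)=-\mathbb E\bar m(X-\theta),\qquad \Delta(\theta)=\frac1S\sum_s\bar m(X^s-\theta)+\Phi(\theta),$$
$$G(\theta)=\frac1S\sum_s\hat m(X^s-\theta),\qquad \hat\kappa(\theta)=\frac1{S^2}\sum_{s,s'}\kappa(X^s-\theta,X^{s'}-\theta).$$
The next three lemmas hold for all $N\ge1$ and $S,K\ge2$, with constants depending only on $A,C,\sigma$.

**LEMMA 5.** *$\|\Phi(\theta)\|\le\lambda\|\theta\|$, where $\lambda=\mathbb P(|X_1|\le A)<1$.*

**LEMMA 6.** *$\mathbb E\sup_{\theta\in\Theta}\|\Delta(\theta)\|^2\le cN\log^2K\,\log S/S$.*

**LEMMA 7.** *Fix the claims and $\theta$, and put $M=\max_s|X_n^s-\theta_n|$. The variance over the pool satisfies*
$$e^{-c(1+M)}\hat\kappa(\theta)\le\mathrm{Var}\,G_n(\theta)\le4A^2\hat\kappa(\theta).$$

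We also use the standard U-statistic bound: the average of a symmetric function $f$ over distinct pairs of $S$ i.i.d. variables has variance at most $2\mathbb Ef^2/S$.

*Upper bound.* We always have $\mu^t-\bar X\in[-A,A]^N$, so $\mathbb P(\mu^t\notin\Theta)\le\mathbb P(\|\bar X\|^2>N)\le v/S$. Also $\|\Delta\|\le2A\sqrt N$ everywhere. Given the claims and $\mu^t$, the iterate $\mu^{t+1}=\bar X-G(\mu^t)$ has mean $\Phi(\mu^t)+\bar X-\Delta(\mu^t)$. Lemmas 5–7 and the inequality $(\lambda a+d)^2\le\lambda a^2+d^2/(1-\lambda)$ give
$$e_{t+1}\le\lambda e_t+c\,\frac{\log^2K\,\log S}S+4A^2\,\mathbb E\hat\kappa(\mu^t).\tag{6}$$

Fix $\varepsilon>0$ and take $\delta$ from Lemma 2. That lemma is uniform in $\theta$, so it applies to the data-dependent $\mu^t$:
$$\mathbb E\big[\hat\kappa(\mu^t);\ \|\mu^t\|\le\delta\sqrt N\big]\le S^{-1}+\mathbb EH_\varepsilon+5K^{-2}.$$

To handle larger $\mu^t$, call a pair of claims *good* if it is $(2a_0,1)$-separated and both squared norms are at most $BN/4$. A pair of distinct sources is good with probability tending to one. Any $\theta\in\Theta$ has at most $a_0N$ coordinates exceeding $M_0=(A+1)/\sqrt{a_0}$ in absolute value. Hence subtracting $\theta$ from a good pair leaves a regular $(a_0,M_0+1)$-separated pair.

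Fix $\iota>0$. By the U-statistic bound, the fraction of pairs that are not good exceeds $\iota/2$ with probability $O(1/S)$. Otherwise Lemma 4 gives $\sup_\Theta\hat\kappa\le\iota$. By Markov's inequality,
$$\mathbb E\big[\hat\kappa(\mu^t);\ \|\mu^t\|>\delta\sqrt N\big]\le\iota e_t/\delta^2+O(1/S).$$
Choose $\iota$ so that $4A^2\iota/\delta^2=(1-\lambda)/2$. Iterating (6) from $e_0=v/S$ yields
$$\sup_te_t=O\big(\mathbb EH_\varepsilon+K^{-2}+\log^3S/S\big).$$
Lemma 3 completes the upper bound. In particular, $\sup_te_t\to0$.

*Lower bound.* By induction, $\mu^t-\bar X$ depends only on the pools and the centered claims $X^s-\bar X$. These and the biases are jointly independent of $\bar Z=S^{-1}\sum_sZ^s$. Thus $e_t\ge\sigma^2/S$, which settles the case $\alpha\gamma\ge1$.

Suppose $\alpha\gamma<1$. For small $\varepsilon$, Lemma 3 gives $S\,\mathbb EH_{-\varepsilon}\to\infty$ and $K^2\,\mathbb EH_{-\varepsilon}\to\infty$. Lemma 2 implies $H_{-\varepsilon}\le16$. The average of $H_{-\varepsilon}$ over distinct pairs of claims therefore has variance at most $32\,\mathbb EH_{-\varepsilon}/S$, which is negligible relative to its squared mean.

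With probability tending to one, uniformly in $t$ and $n$, this average is at least $\frac12\mathbb EH_{-\varepsilon}$ and
$$\|\mu^t\|\le\delta\sqrt N,\qquad \max_s|X_n^s-\mu_n^t|\le2\max_s|X_n^s|+A\le c\sqrt{\log S}.$$
On this event Lemma 2 gives $\hat\kappa(\mu^t)\ge\mathbb EH_{-\varepsilon}/64$. The second moment of $\mu_n^{t+1}$ is at least its expected conditional variance. Lemma 7 therefore gives
$$e_{t+1}\ge e^{-c\sqrt{\log S}}\,\mathbb EH_{-\varepsilon}\qquad\text{for every }t\ge0.$$
Lemma 3 finishes the proof. □

### B.1 Proof of Lemma 5

Fix all coordinates of $x$ except $x_n=y$, and write $g(y)=\bar m_n(x)$. Negating the $n$th coordinate of every draw shows that $g$ is odd. Its derivative is an expected variance, so it is nondecreasing. Also $|g|\le A$.

For $0\le y\le A$, reflect about $y$ every $\xi_n^k$ that lies in $[2y-A,A]$. This preserves the law of the pool and all weights. Those draws consequently contribute zero to $\mathbb E\sum_k\omega_k(x)(\xi_n^k-y)$. The other draws lie below $y$. Thus $0\le g(y)\le\min(y,A)$ for all $y\ge0$.

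The density $p$ is symmetric and unimodal. For $a\ge0$,
$$-\mathbb Eg(X_n-a)=\int_0^\infty g(y)\,[p(y-a)-p(y+a)]\,dy,$$
and the bracket is nonnegative. Replacing $g(y)$ by $\min(y,A)$ bounds this integral by
$$\int_0^a\mathbb P(|X_n+w|\le A)\,dw\le\lambda a.$$
Negative $a$ is symmetric. Averaging over the other coordinates gives $|\Phi_n(\theta)|\le\lambda|\theta_n|$. □

### B.2 Proof of Lemma 6

The Jacobian of $\hat m$ is the weighted covariance of the pool. Hence $\bar m$ is Lipschitz with constant
$$L\le\sup_{\|u\|=1}\mathbb E\max_k\langle u,\xi^k\rangle^2\le c\log K.$$
The claims are an $O(1)$-Lipschitz image of a standard Gaussian vector. By Gaussian concentration, for fixed $\theta$ and unit $u$, the centered variable $\langle u,\Delta(\theta)\rangle$ is sub-Gaussian with variance proxy $cL^2/S$.

Take a $\sqrt{N/S}$-net of $\Theta$ and a $1/2$-net of the unit sphere. Their product has logarithmic size $O(N\log S)$. The sub-Gaussian maximal inequality and the $2L$-Lipschitz continuity of $\Delta$ give the result. □

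### B.3 Proof of Lemma 7

Write $x^s=X^s-\theta$ and $w_k=S^{-1}\sum_s\omega_k(x^s)$, so that $\hat\kappa=\mathbb E\sum_kw_k^2$. If $\hat m^{(k)}$ is computed without draw $k$, then
$$\hat m=\hat m^{(k)}+\omega_k\,(\xi^k-\hat m^{(k)}).\tag{7}$$
Deleting draw $k$ thus changes $G_n$ by at most $2Aw_k$. The Efron–Stein inequality gives the upper bound.

For the lower bound, condition on all coordinates of the pool except the $n$th. Let $a_k^s$ be the weights computed without that coordinate, and put $a_k=S^{-1}\sum_sa_k^s$. With $Q=e^{W(M)}$, we have $a_k^s/Q\le\omega_k(x^s)\le Qa_k^s$.

Let $g_k(y)$ be the conditional mean of $G_n$ given also $\xi_n^k=y$. Evaluating (7) at $y=\pm A$, and using $\partial_y\omega_k=\omega_k(1-\omega_k)(x_n^s-y)$, gives
$$g_k(A)-g_k(-A)\ge2Aa_k/Q,\qquad |g_k'|\le Q\,[1+2A(M+A)]\,a_k.$$
Consider the intervals of length $A/(2Q^2[1+2A(M+A)])$ at the two ends of $[-A,A]$. Every value of $g_k$ on the right interval exceeds every value on the left by at least $Aa_k/Q$. Hence $\mathrm{Var}_\nu\,g_k\ge e^{-c(1+M)}a_k^2$.

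The centered variables $g_k(\xi_n^k)$ are mutually orthogonal projections of $G_n$. Its conditional variance is therefore at least $\sum_k\mathrm{Var}_\nu\,g_k$. Take expectations and use $a_k\ge w_k/Q$. □

## C. PROOF OF COROLLARY 1

For (i) and (ii), apply Property 2 with $R=0$ and $A=C$. The fraction $2C^2/(15\sigma^2+5C^2)$ has supremum $2/5$.

For (iii), private pools leave the conditional mean of each update unchanged. They make its $S$ summands conditionally independent, so each coordinate has conditional variance at most $A^2/S$. Replace the last term of (6) by $A^2/S$ and iterate. □

## D. PROOF OF PROPERTY 3

*When the exponent is below one.* By (2), $\gamma(0)<1$. For $R>0$ we use (4), so we determine when $d_b=0$. This requires $q_b\equiv1$, that is,
$$\int e^{bxy}\frac{p(x)}{z_b(x)}\,dx=e^{by^2/2}\qquad(|y|\le A).$$
By uniqueness of Laplace transforms, $p/z_b$ is then the $\mathrm{Normal}(0,1/b)$ density, so $p=\nu*\mathrm{Normal}(0,1/b)$. Comparing the first zeros of the characteristic functions gives $A=C$, and then $b=1/\sigma^2$.

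Since $b\le1$, this proves (i). For matched tuning, $I_1=I$. If $R<I$, the value of $b$ in (4) is below one, so $\gamma(R)<1$.

*Existence of the threshold.* From now on the tuning is matched and $R\ge I$. By (2) and (4), $\gamma(R)=1$ exactly when every $b$ admits some $u\in[0,1/b]$ with $\Lambda(b,u)\le2(u-1)R$. For $b=1$, the choice $u=1$ works. For $b<1$, inequality (3) forces $u>1$. The set of such $R$ is therefore closed and is preserved by increasing $R$.

Put $w=1/b-1$ and define
$$g_w=\log z_1-b^{-1}\log z_b,\qquad \Psi(w)=\log\int e^{g_w}p\,dx.$$
Take $u=1+w/2\le 1/b$. Since $q_1\equiv1$, Cauchy–Schwarz gives
$$\Big(\int r_b^u\,p\,dx\Big)^2\le\int\frac{r_b^{2u}}{r_1}\,p\,dx=\int r_b\,e^{g_w}p\,dx.$$
Integrating against $\nu$ yields $\Lambda(b,u)\le\Psi(w)$. Let $k_b(x)=\int r_b\log r_b\,d\nu$, and let $f$ be the density proportional to $pe^{g_w}$. Differentiation gives $\partial_wg_w=k_b$ and
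$$\Psi(0)=0,\qquad \Psi'(0)=I,\qquad \Psi''(w)=\mathrm{Var}_f(k_b)-b^3\,\mathbb E_f\mathrm{Var}_{b,x}h.\tag{8}$$
We conclude that
$$I\le R_c\le\sup_{w>0}\Psi(w)/w.\tag{9}$$
As $g_w\le\min(w,1)W$, Jensen's inequality bounds the right side by $\log\mathbb Ee^{W(X_1)}$. This is finite and is bounded on bounded ranges of $C$.

It remains to prove $\Psi(w)\le wI$ for $C\le1$ and for large $C$. The bound $R_c\le I+c_0$ then follows as well.

*Small biases.* Let $C\le1$. A unimodal law on an interval of length $L$ has variance at most $L^2/9$ [12]. Hence $\mathrm{Var}_{1,x}(y)\le4/9$. Since $f\propto e^{-x^2/2}z_1^2z_b^{-1/b}$,
$$(-\log f)''=1-2\,\mathrm{Var}_{1,x}(y)+b\,\mathrm{Var}_{b,x}(y)\ge b\,\mathrm{Var}_{b,x}(y).$$
The Brascamp–Lieb inequality [4] states that $\mathrm{Var}_f(k)\le\mathbb E_f[k'^2/(-\log f)'']$ when the denominator is positive. Here $k_b'(x)=b^2\mathrm{Cov}_{b,x}(y,h)$, so Cauchy–Schwarz gives
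$$\mathrm{Var}_f(k_b)\le b^3\,\mathbb E_f\mathrm{Var}_{b,x}h.$$
By (8), $\Psi$ is concave, and $\Psi(w)\le wI$.

*Large biases.* Let $C\ge5$, $a=(|x|-C)_+$ and $\Gamma_b=\int_{x-C}^{x+C}e^{-bz^2/2}dz$. Then $e^{g_w}=(2C)^w\Gamma_1\Gamma_b^{-1/b}$. The bounds $\Gamma_1\le\sqrt{2\pi}\,e^{-a^2/2}$ and $\Gamma_b\ge5e^{-b(a+5)^2/2}$ give
$$\Gamma_1\Gamma_b^{-1/b}\le c\,5^{-w}e^{5a}\tag{10}$$
with an absolute constant $c$. Under $p$, the variable $a$ is dominated by the absolute value of a standard normal.

The quantity $\log(2C)-k_b$ is the entropy of a truncated normal whose variance is at most $1/b$, by Brascamp–Lieb. This entropy is at least $\log\Gamma_b$. Thus
$$-(a+5)^2/2\le\log(2C)-k_b\le\tfrac12\log(2\pi e/b).\tag{11}$$
In particular, $I\ge\log(2C/\sqrt{2\pi e})$, while (10) gives $\Psi(w)\le w\log(2C/5)+c'$. Since $5>\sqrt{2\pi e}$, we have $\Psi(w)\le wI$ for all $w$ above an absolute constant $w_0$.

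For $w\le w_0$, let $C\to\infty$. Uniformly over these $w$ and over $|x|\le C-\sqrt C$,
$$\Gamma_b\to\sqrt{2\pi/b},\qquad \log(2C)-k_b\to\tfrac12\log(2\pi e/b),\qquad b^2\,\mathrm{Var}_{b,x}h\to\tfrac12.$$
The remaining values of $x$ have $p$-probability $o(1)$. By (10), (11) and Cauchy–Schwarz, they contribute $o(1)$ to the mass of $f$ and to the first two moments of $\log(2C)-k_b$ under $f$. Therefore $\mathrm{Var}_f(k_b)\to0$, and (8) gives $\Psi''(w)\le-b/2+o(1)$ uniformly on $[0,w_0]$.

For $C\ge C_0$, the function $\Psi$ is thus concave on this interval, so $\Psi(w)\le wI$ there too. Inequality (9) gives $R_c=I$. □
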